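\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem*{rem}{Remark}

\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\be{\mathbf e}
\newcommand\rank{\operatorname{rank}}
\newcommand\Flat{\operatorname{Flat}}

\begin{document}

\title[Identifiability up to rearrangement]{The identifiability of tree
topology up to rearrangement, for mixture and hidden-state models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The tree topology of a phylogenetic mixture model is known to be
identifiable for generic parameters in many cases, but there are
exceptions. We ask how far from the true tree an exception can lead.

We show that if an $m$-class, $\kappa$-state general Markov mixture on
a binary tree $T$, with positive nonsingular parameters, is also an
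$m'$-class mixture on $T'$, then the trees differ by at most
$96(m-1)+12\log_\kappa m'$ tree bisection and reconnection moves. No
genericity is assumed, and the number of taxa does not enter.
Conversely, any two trees within $(m-1)+\log_\kappa m'$ moves can be
confused in this way. For the model with $\lambda$ states at internal
nodes, we find exactly how large $\lambda$ must be for $T'$ to
reproduce the general Markov model on $T$. The analogous number for
phylogenetic varieties can be smaller, by a power determined by the
exponent of matrix multiplication.

The main tool is a lower bound on the rank of every flattening of a
mixture, valid at all positive nonsingular parameters.
\end{abstract}

\maketitle

\section{Introduction}

The sites of a biological sequence seldom all evolve in the same way,
and phylogenetic models usually account for this by giving each site an
unobserved attribute. In a mixture model the attribute is a class,
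fixed over the whole tree. In a covarion model it may change from one
lineage to another. This flexibility has a price, since a flexible
model on a wrong tree may predict exactly the same distribution of site
patterns as the true process.

Allman and Rhodes \cite{AR06} treated both kinds of model at once by
introducing the \emph{$(\lambda,\kappa)$-state general Markov model},
which has $\lambda$ states at internal nodes and $\kappa$ at leaves.
They proved that its tree is identifiable for generic parameters when
$\lambda<\kappa^2$, and deduced the same for mixtures of $m<\kappa$
general Markov classes. Rhodes and Sullivant \cite{RS12} later allowed
a number of classes exponential in the number of taxa; see also
\cite{KS25}. These theorems say nothing about parameters in an
exceptional subvariety. Apart from special models with linear tests,
such as Jukes--Cantor, mixtures on different trees really can coincide.
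See, for example, \cite{SSH94,SV07,MS07}.

Identifiability is usually posed as a yes-or-no question. Yet a model
that might misplace one clade is in a very different position from one
that might scramble all the taxa. We therefore ask: \emph{When a wrong
tree fits exactly, how wrong can it be?}

The closest earlier results concern the case where one of the two
processes is unmixed. Matsen, Mossel and Steel \cite{MMS08} showed
that, under the symmetric two-state model, a two-class mixture can
mimic an unmixed process on another tree only if the trees differ by
one nearest neighbor interchange. Allman, Rhodes and Sullivant
\cite{ARS12} showed, without genericity assumptions, that fewer than
$\kappa$ classes cannot mimic an unmixed continuous-time process with
positive edge lengths on another binary tree. We know of no such bound
when both processes are general Markov mixtures, even with two classes
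each.

\medskip

In this paper we answer the question for all $\kappa$, all numbers of
classes, and all pairs of binary trees, up to absolute constants. The
answer is in terms of the tree bisection and reconnection (TBR)
distance $d(T,T')$. Call a mixture \emph{regular} if, in every class,
the root distribution is positive, the Markov matrices are nonsingular,
and those on internal edges are positive. This holds in the usual
rate-matrix models whenever rates and edge lengths are positive and
finite. We prove that some regular $m$-class mixture on $T$ is also an
$m'$-class mixture on $T'$
\begin{align*}
\text{if}\qquad & d(T,T')\le (m-1)+\log_\kappa m',\\
\text{and only if}\qquad & d(T,T')\le 96(m-1)+12\log_\kappa m'.
\end{align*}
Thus a regular $m$-class mixture always determines its tree to within
$O(m)$ moves, however many taxa there are, and this order is best
possible. The two terms behave differently. Each class in the
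generating process can conceal a further rearrangement, but the number
of classes in the fitted model must be multiplied to conceal one.

After fixing terminology in Section \ref{sec:models}, we prove our main
technical result in Section \ref{sec:rank}. For a single class, the
rank of a flattening is known to be $\kappa^\ell$, where $\ell$ is a
parsimony score \cite{CFS11,SFB}. We show that each additional class
can lower the exponent by at most $8$. Section \ref{sec:ident} deduces
the bound on $d(T,T')$, and Section \ref{sec:converse} gives the
converse constructions.

In Section \ref{sec:hidden} we put the same question to the
$(\lambda,\kappa)$-state model. Here TBR distance is the wrong measure,
since $\lambda=\kappa^2$ can already conceal a number of moves
proportional to the number of taxa. We show that the least $\lambda$
with which $T'$ reproduces the general Markov model on $T$ is exactly
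$\kappa^w$, where $w$ counts certain disjoint paths. If one asks only
that the phylogenetic invariants of $T'$ vanish, the exponent can drop
asymptotically to $\omega w/3$, and no further, where $\omega$ is the
exponent of matrix multiplication.

\medskip

Our constants are not optimized. Since two trees on $n$ taxa are always
fewer than $n$ moves apart, the upper bound is informative only when
$n$ is large compared with $m$.

\section{Mixture models, flattenings, and rearrangements}
\label{sec:models}

Throughout, $\kappa\ge2$ and $[\kappa]=\{1,\dots,\kappa\}$. Phylogenetic
trees are unrooted and trivalent, and we allow the tree with a single
edge. Two trees being compared have the same leaf set $X$, with
$|X|=n\ge4$. A \emph{leaf path} is a path joining two distinct leaves,
and subgraphs are \emph{disjoint} if they share no vertex.

Assign a real $\kappa\times\kappa$ matrix $M_e$ to each edge of a tree
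$T$, and define a tensor with one index for each leaf by
\begin{equation}\label{eq:tensor}
P\big((x_a)_{a\in X}\big)=\sum\ \prod_{e=(u,v)}M_e(x_u,x_v),
\end{equation}
the sum being over all states $x_u\in[\kappa]$ of the internal
vertices. Reversing an edge only transposes its matrix, so we may
direct edges as we please.

A distribution from the general Markov (GM) model on $T$ has this form,
with the root distribution absorbed into one of the Markov matrices.
Conversely, suppose all $M_e$ are nonnegative and the entries of $P$
sum to $1$. Then the summand in \eqref{eq:tensor} is the law of a
Markov process on $T$, so $P$ is a GM distribution.

An \emph{$m$-class mixture} on $T$ is a convex combination of $m$ GM
distributions on $T$. This is the model GM+$\cdots$+GM of \cite{AR06}.
We write $V_T^{(m)}$ for the Zariski closure of the set of such
mixtures.

We call a tensor \emph{regular} on $T$ if it has the form
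\eqref{eq:tensor} with every $M_e$ nonsingular, and with $M_e$ having
positive entries for every internal edge $e$. No signs are prescribed
on pendant edges, so a nonzero multiple of a regular tensor is regular.
A regular $m$-class mixture, as defined in the introduction, is
therefore a sum of at most $m$ regular tensors. Its classes need not be
distinct, and may be related to one another in any way.

\medskip

By a \emph{split} $A|B$ we mean any partition of the leaves into two
sets, one of which may be empty. The flattening $\Flat_{A|B}(P)$ is the
matrix of entries of $P$ with rows indexed by states on $A$ and columns
by states on $B$. The \emph{parsimony score} $\ell_T(A|B)$ is the least
number of edges whose removal separates $A$ from $B$. By Menger's
theorem it is also the largest number of disjoint paths from $A$ to
$B$, since edge-disjoint leaf paths in a trivalent tree are disjoint.

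Expanding the matrix on each edge of a smallest separating set as a sum
of $\kappa$ matrices of rank at most one, we see that any tensor
\eqref{eq:tensor} has a flattening of rank at most
$\kappa^{\ell_T(A|B)}$. Hence
\begin{equation}\label{eq:upper}
\rank\Flat_{A|B}(P)\le m\,\kappa^{\ell_T(A|B)}
\qquad\text{for all }P\in V_T^{(m)}.
\end{equation}
For one regular class equality holds. We use the version of this fact
due to Snyman, Fox and Bryant \cite{SFB}; see also the earlier work of
Casanellas and Fern\'andez-S\'anchez \cite{CFS11}.

\begin{lem}\label{lem:single}
Let $P$ be regular on $T$, and suppose $T$ contains $k$ disjoint leaf
paths, from $a_1,\dots,a_k$ to $b_1,\dots,b_k$. Then a linear
functional can be applied at each remaining leaf so that the resulting
tensor has a nonsingular flattening for
$\{a_1,\dots,a_k\}|\{b_1,\dots,b_k\}$. In particular,
$\rank\Flat_{A|B}(P)=\kappa^{\ell_T(A|B)}$ for every split.
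\end{lem}

\begin{proof}
The claim is unaffected by invertible linear maps at the leaves, so we
may assume all $M_e$ are positive and $P$ sums to $1$. The associated
Markov process has a positive root distribution. Its transition
matrices are the $M_e$ multiplied on each side by positive diagonal
matrices, so they are positive and nonsingular.

For such a process, \cite[Theorem 1]{SFB} states that the matrix giving
the joint distribution of two disjoint sets of leaves has rank
$\kappa^j$, where $j$ is the largest number of disjoint paths between
the sets. We may thus take every functional to be summation. The last
statement follows from the first and the upper bound above.
\end{proof}

A \emph{TBR move} deletes an edge of a tree and joins the two pieces by
a new edge, suppressing and creating vertices as needed to keep the
tree trivalent. The distance $d(T,T')$ is the least number of moves
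taking $T$ to $T'$.

For $Y\subseteq X$, let $T[Y]$ be the smallest subtree of $T$
containing $Y$, and let $T|Y$ be obtained from it by suppressing
vertices of degree two. An \emph{agreement forest} for $T$ and $T'$ is
a partition of $X$ into nonempty blocks $X_j$ such that $T|X_j=T'|X_j$
for all $j$, the $T[X_j]$ are disjoint, and the $T'[X_j]$ are disjoint.
Allen and Steel \cite{AS01} proved that the least number of blocks in
an agreement forest is $d(T,T')+1$.

\section{Ranks of flattenings of mixtures}\label{sec:rank}

A sum of matrices of large rank may have small rank, so Lemma
\ref{lem:single} gives no immediate information about mixtures. Our
plan is to remove one class at a time, by a linear map which
annihilates it, leaves the surviving classes regular, and costs only a
bounded number of paths. Removing a summand by means of a linear
relation it satisfies is an idea used in identity testing for sums of
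read-once branching programs \cite{GKST17}. The work here lies in
preserving regularity and keeping track of rank.

\medskip

Root $T$ at a leaf $\rho$. For a vertex $u\ne\rho$, let $L_u$ be the
set of leaves at or below $u$, and let
$E_u=\bigotimes_{a\in L_u}\R^\kappa$. Let $T_u$ consist of the subtree
below $u$ together with the edge above $u$, whose upper end we regard
as a new leaf $*$. Let $T/u$ be the tree obtained from $T$ by deleting
everything strictly below $u$, so that $u$ becomes a leaf.

Fix a regular tensor on $T$, and matrices defining it. The matrices on
$T_u$ define a regular tensor on $T_u$, which we write as
$$\sum_{x\in[\kappa]}h^u_x\otimes\be_x,\qquad h_x^u\in E_u,$$
with the standard basis vector $\be_x$ in the index of $*$. Let $M$ be
the matrix on the edge above $u$. If $u$ is a leaf, the $h_x^u$ are the
rows of $M$. If $u$ has children $u',u''$, then
\begin{equation}\label{eq:rec}
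h_x^u=\sum_{y\in[\kappa]}M(x,y)\,h_y^{u'}\otimes h_y^{u''}.
\end{equation}
By induction $h_1^u,\dots,h_\kappa^u$ are linearly independent. Denote
their span by $U^u$. For a leaf $U^u=E_u$. Otherwise $U^u$ is also
spanned by the $h_y^{u'}\otimes h_y^{u''}$, and so lies in
$U^{u'}\otimes U^{u''}$.

A linear map $\Phi:E_u\to\R^\kappa$ takes a tensor $P$ on the leaves of
$T$ to a tensor $\Phi P$ on the leaves of $T/u$. Suppose $P$ is
regular. If $\Phi$ vanishes on $U^u$, then $\Phi P=0$. If $\Phi$ is
injective on $U^u$, then $\Phi P$ is regular on $T/u$, since the new
pendant matrix has the independent rows $\Phi h_x^u$ and the other
matrices are unchanged. The next lemma lets us avoid the intermediate
cases.

\begin{lem}\label{lem:dichotomy}
Let $v\ne\rho$ have children $p,q$, and let $p$ have children $u,s$.
For a subspace $K_0\subseteq E_u$, put
$K=K_0\otimes E_s\otimes E_q\subseteq E_v$. For any regular tensor,
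$U^v\subseteq K$ if $U^u\subseteq K_0$, and $U^v\cap K=0$ otherwise.
\end{lem}

\begin{proof}
The first claim holds because $U^v\subseteq U^u\otimes U^s\otimes U^q$.

For the second, suppose $\sum_z c_z\,h_z^p\otimes h_z^q\in K$ with some
$c_z\ne0$. Applying a functional on $E_q$ which is $1$ on $h_z^q$ and
$0$ on the other $h_y^q$ gives
$$h_z^p=\sum_y M(z,y)\,h_y^u\otimes h_y^s\in K_0\otimes E_s,$$
where $M$ is the matrix on the edge $(v,p)$. This edge is internal, so
no $M(z,y)$ is zero. As the $h_y^s$ are independent, every $h_y^u$ lies
in $K_0$.
\end{proof}

We next show that a subtree contributes to the rank a factor of
$\kappa$ for all but one of the paths starting in it, whatever it is
attached to. Fix a split $A|B$ and a family $\Gamma$ of disjoint paths
in $T$, each starting in $A$ and ending in $B$. Let $k_u$ be the number
of these paths which start in $L_u$, and let $H_x^u$ be the flattening
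of $h_x^u$ for the split $(A\cap L_u)|(B\cap L_u)$. We view $\be_x$ as
a column, so that $\sum_x\be_x\otimes R_x$ is the matrix formed by
stacking the $R_x$ vertically.

\begin{lem}\label{lem:extract}
For any matrices $R_1,\dots,R_\kappa$ of a common size,
$$\rank\Big(\sum_x H_x^u\otimes R_x\Big)\ge
\kappa^{k_u-1}\rank\Big(\sum_x\be_x\otimes R_x\Big).$$
\end{lem}

\begin{proof}
Write $N=\sum_x H_x^u\otimes R_x$ and $R=\sum_x\be_x\otimes R_x$.
Suppose $T_u$ contains $j$ disjoint paths from $A$ to $B$, and a
further path, disjoint from these, from a leaf $c\in L_u$ to $*$. We
claim
\begin{equation}\label{eq:claim}
\rank N\ge
\begin{cases}\kappa^j\rank R&\text{if }c\in A,\\
\kappa^{j-1}\rank R&\text{if }c\in B.\end{cases}
\end{equation}

Let $c\in A$, and apply Lemma \ref{lem:single} to these $j+1$ paths in
$T_u$. After functionals are applied at the unused leaves, we have a
nonsingular matrix with rows indexed by states at $j+1$ leaves of $A$,
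and columns by states at $j$ leaves of $B$ and at $*$. Multiply it on
the left by its inverse. None of these operations involves the index of
$*$, so there are matrices $G,G'$, independent of $x$, with
$GH_x^uG'=I_{\kappa^j}\otimes\be_x$. Then
$(G\otimes I)N(G'\otimes I)=I_{\kappa^j}\otimes R$, which proves the
first case.

If $c\in B$, the transposed argument gives
$\rank N\ge\kappa^j\rank(R_1\ \cdots\ R_\kappa)$. The second case
follows, since
$$\rank R\le\sum_x\rank R_x\le\kappa\rank(R_1\ \cdots\ R_\kappa).$$

It remains to find the paths. If a path of $\Gamma$ uses the edge above
$u$, take its portion in $T_u$ as the path from $c$ to $*$, together
with the paths of $\Gamma$ having both ends in $L_u$. Then $j=k_u-1$ if
$c\in A$, and $j=k_u$ if $c\in B$.

If no path of $\Gamma$ uses that edge, then exactly $k_u$ of them lie
below it. When $k_u\ge1$, choose one of these closest to $*$, and
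replace it by the path from its starting leaf to $*$. This is disjoint
from the others, so we have $j=k_u-1$ and $c\in A$. When $k_u=0$, take
$j=0$ and any $c\in L_u$. In all cases \eqref{eq:claim} gives the
result.
\end{proof}

\begin{thm}\label{thm:rank}
Let $P\ne0$ be a sum of at most $m$ regular tensors on $T$. Then for
every split $A|B$,
$$\rank\Flat_{A|B}(P)\ge\kappa^{\ell_T(A|B)-8(m-1)}.$$
\end{thm}

\begin{proof}
We use induction on $m$, for all trees and splits at once. The case
$m=1$ is Lemma \ref{lem:single}, so let $P=P_1+\dots+P_m$ with $m\ge2$
and each $P_i$ regular. Let $\Gamma$ be a family of $\ell=\ell_T(A|B)$
disjoint paths from $A$ to $B$. Write $U_i^u$ for the spaces belonging
to $P_i$. The symbols $h_x^u$ and $H_x^u$ will refer to $P_1$.

Call a vertex $u\ne\rho$ \emph{good} if
$$P\in U_1^u\otimes\bigotimes_{a\notin L_u}\R^\kappa.$$
Every leaf other than $\rho$ is good. Suppose $u_1,\dots,u_r$ are good
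and the sets $L_{u_j}$ are disjoint. Then $P$ can be expanded in the
products $h^{u_1}_{x_1}\otimes\dots\otimes h^{u_r}_{x_r}$, so there are
matrices $R_x$, indexed by states at the remaining leaves, with
$$\Flat_{A|B}(P)=\sum_{x\in[\kappa]^r}
H^{u_1}_{x_1}\otimes\dots\otimes H^{u_r}_{x_r}\otimes R_x.$$
Let $R$ be the matrix formed by stacking all the $R_x$. Applying Lemma
\ref{lem:extract} to each of the $r$ factors in turn gives
\begin{equation}\label{eq:peel}
\rank\Flat_{A|B}(P)\ge\kappa^{k_{u_1}+\dots+k_{u_r}-r}\rank R.
\end{equation}

Let the depth of a vertex be its distance from $\rho$, and suppose
first that all vertices of depth at least $3$ are good. Take the $u_j$
to be the vertices of depth $3$ and the leaves of depth $1$ or $2$.
Then $r\le4$, and the $L_{u_j}$ partition the leaves other than $\rho$,
so $\sum k_{u_j}\ge\ell-1$. Since $R\ne0$, the rank is at least
$\kappa^{\ell-5}$, which suffices.

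Otherwise, let $u$ be a vertex of greatest depth among those which are
not good. Its depth is at least $3$, so it has a grandparent
$v\ne\rho$. Take the $u_j$ to be the vertices three levels below $v$
and the leaves one or two levels below $v$. These are all good, there
are $r\le8$ of them, and the $L_{u_j}$ partition $L_v$.

By interchanging $A$ and $B$ if necessary, we may assume that if a path
of $\Gamma$ uses the edge above $v$, then it starts in $L_v$. The
$\ell-k_v$ paths which do not start in $L_v$ then have both ends
outside $L_v$. So the split of $T/v$ given by
$$\bar A=(A\smallsetminus L_v)\cup\{v\},\qquad
\bar B=B\smallsetminus L_v$$
has parsimony score at least $\ell-k_v$.

Define $K\subseteq E_v$ as in Lemma \ref{lem:dichotomy}, with
$K_0=U_1^u$. Then $U_1^v\subseteq K$, and each $U_i^v$ either lies in
$K$ or meets it only in $0$. Consider the vector space of linear maps
$\Phi:E_v\to\R^\kappa$ which vanish on $K$. For each $i$ with
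$U_i^v\cap K=0$, the maps injective on $U_i^v$ form a nonempty Zariski
open subset. Because $u$ is not good, so do the maps with
$\Phi P\ne0$. Choose $\Phi$ in the intersection of these finitely many
sets.

Now $\Phi P_1=0$, and every other $\Phi P_i$ is zero or regular on
$T/v$. Thus $\Phi P$ is a nonzero sum of at most $m-1$ regular tensors.
Moreover
$$\Flat_{\bar A|\bar B}(\Phi P)=\sum_x
\Phi(h^{u_1}_{x_1}\otimes\dots\otimes h^{u_r}_{x_r})\otimes R_x,$$
where the values of $\Phi$ are columns. The rows of this matrix are
linear combinations of rows of $R$, so the inductive hypothesis gives
$\rank R\ge\kappa^{\ell-k_v-8(m-2)}$. By \eqref{eq:peel},
$$\rank\Flat_{A|B}(P)\ge\kappa^{k_v-8}\,\kappa^{\ell-k_v-8(m-2)}
=\kappa^{\ell-8(m-1)},$$
as required.
\end{proof}

\section{Identifiability up to rearrangement for mixture models}
\label{sec:ident}

To apply Theorem \ref{thm:rank} we need a split whose parsimony score
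is much larger on $T$ than on $T'$. Differences of parsimony scores
were proposed as a distance on trees by Fischer and Kelk \cite{FK16},
and compared with TBR distance in \cite{JKS21} and, for two-state
characters, by Deen et al.\ \cite{Deen}. The bound in \cite{Deen} loses
a logarithmic factor, so we include a proof of the auxiliary inequality
we need. It uses their leg-disjoint quartets, and the description of
agreement forests by hitting sets from \cite{WKLS22}.

We also use the following theorem of Berger \cite{Ber05}, which
sharpens one of Alon \cite{Alo02}. \emph{Let $\mathcal H$ be a family
of nonempty sets of vertices of a tree, each a union of two connected
sets. If $\nu$ is the largest number of pairwise disjoint members of
$\mathcal H$, then some set of at most $3\nu$ vertices meets every
member.}

The \emph{counterpart} of a leaf path in $T$ is the path in $T'$ with
the same ends. A \emph{conflict} is a pair of disjoint leaf paths in
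$T$ whose counterparts are not disjoint.

\begin{lem}\label{lem:split}
There is a split with
$\ell_T(A|B)-\ell_{T'}(A|B)\ge d(T,T')/12$.
\end{lem}

\begin{proof}
By Berger's theorem there are $\nu$ conflicts which are pairwise
disjoint in $T$, and a set $Z$ of at most $3\nu$ vertices meeting every
conflict. Delete from $T$ two edges at each internal vertex in $Z$, and
the edge at each leaf in $Z$. Every leaf path meeting $Z$ loses an
edge. The components that remain partition $X$ into at most $6\nu+1$
blocks, and no conflict consists of two paths each lying in a
component.

This partition is an agreement forest. The subtrees $T[X_j]$ are
disjoint by construction. Within a block every quartet of $T$ is a
quartet of $T'$, so $T|X_j=T'|X_j$. If $T'[X_i]$ met $T'[X_j]$ with
$i\ne j$, then neither block would be a singleton, and a pair of leaves
from each would give a conflict. Hence $d(T,T')\le6\nu$.

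In each of the $\nu$ disjoint conflicts the two counterparts share an
edge, since $T'$ is trivalent. Delete one such edge from $T'$ for each
conflict. Label the resulting components $A$ or $B$ by independent fair
coin tosses, obtaining a random split of $X$. The deleted edges whose
ends have different labels separate $A$ from $B$, so the expectation of
$\ell_{T'}(A|B)$ is at most $\nu/2$.

On the other hand, each of our $2\nu$ disjoint paths in $T$ has its
ends in different components, and so joins $A$ to $B$ with probability
$1/2$. The expectation of $\ell_T(A|B)$ is therefore at least $\nu$.
For some split the difference is at least $\nu/2\ge d(T,T')/12$.
\end{proof}

We can now answer the question of the introduction.

\begin{thm}\label{thm:main}
If a regular $m$-class mixture $P$ on $T$ lies in $V_{T'}^{(m')}$, then
\begin{equation}\label{eq:main}
d(T,T')\le96(m-1)+12\log_\kappa m'.
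\end{equation}
In particular this holds if $P$ is an $m'$-class mixture on $T'$,
regular or not.
\end{thm}

\begin{proof}
For the split of Lemma \ref{lem:split}, Theorem \ref{thm:rank} and
\eqref{eq:upper} give
$$\kappa^{\ell_T(A|B)-8(m-1)}\le\rank\Flat_{A|B}(P)\le
m'\kappa^{\ell_{T'}(A|B)}.$$
Thus $d(T,T')/12\le8(m-1)+\log_\kappa m'$.
\end{proof}

\begin{rem}
The split depends only on the two trees. When \eqref{eq:main} fails,
the minors of a single flattening therefore give invariants for $T'$
with no common zero among the regular $m$-class mixtures on $T$.

Since there is no exceptional set, the theorem passes at once to
submodels, such as GTR with $m$ positive rate classes, or mixtures in
which each class has its own rate matrix and positive edge lengths. A
proportion less than $1$ of invariable sites may also be added to $P$,
at the cost of replacing $m'$ by $m'+1$. Indeed, the invariable class
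is a GM distribution on $T'$, so subtracting it changes the rank by at
most $\kappa^{\ell_{T'}(A|B)}$.
\end{rem}

At most $(2n)^3$ trees lie within one move of a given tree. So only
$n^{O(m)}$ of the $(2n-5)!!$ trees can fit a given regular $m$-class
mixture with $m$ classes. We also obtain a form of statistical
consistency which holds at all regular parameters, and when too many
classes are fitted.

\begin{cor}
Suppose sites are drawn independently from a regular $m$-class mixture
$P$ on $T$, and a tree is estimated by maximum likelihood under the
$m'$-class model, with $m'\ge m$. With probability $1$, for all
sufficiently long sequences every maximum likelihood tree $T'$
satisfies \eqref{eq:main}.
\end{cor}

\begin{proof}
The empirical distribution $\hat P$ converges to $P$ almost surely. A
maximum likelihood distribution $Q$ satisfies
$D(\hat P\|Q)\le D(\hat P\|P)\to0$, where $D$ is the Kullback--Leibler
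divergence, so $Q\to P$ by Pinsker's inequality. The finitely many
closed sets $V_{T'}^{(m')}$ for which \eqref{eq:main} fails do not
contain $P$, and so eventually do not contain $Q$.
\end{proof}

\section{Mixtures that confuse two given trees}\label{sec:converse}

We now show that both terms in \eqref{eq:main} have the right order,
for every pair of trees. There are two ways to break the dependence
across an edge. The fitted model can condition on the state at one end,
which multiplies its number of classes by $\kappa$. Alternatively, the
generating classes can cancel one another there. Done independently on
each of $d$ edges this would take $2^d$ classes, but a partial fraction
identity reduces the number to $d+1$.

\begin{thm}\label{thm:converse}
Let $d=d(T,T')$.
\begin{enumerate}
\item[(i)] Every GM distribution on $T$ is a $\kappa^d$-class mixture
on $T'$.
\item[(ii)] Some distribution is a regular $(d+1)$-class mixture both
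on $T$ and on $T'$.
\item[(iii)] If $d\le(m-1)+\log_\kappa m'$, then some regular $m$-class
mixture on $T$ is an $m'$-class mixture on $T'$.
\item[(iv)] If $\kappa\ge3$ and $2d+1$ classes are allowed in
\textup{(ii)}, then every Markov matrix can be taken to be the
exponential of a rate matrix with positive off-diagonal entries.
\end{enumerate}
\end{thm}

\begin{proof}
Let $X_0,\dots,X_d$ be an agreement forest. Enlarge the disjoint
subtrees $T[X_j]$, one adjacent vertex at a time, until they partition
the vertices of $T$. Exactly $d$ edges $f_1,\dots,f_d$ then join
different parts.

For (i), suppose first that the matrices in \eqref{eq:tensor} are
nonnegative, and that those on $f_1,\dots,f_d$ have rank at most one.
The tensor then factors as $P^0\otimes\dots\otimes P^d$. Summing out
the vertices not in $T|X_j$ shows that $P^j$ has the form
\eqref{eq:tensor} on $T|X_j$ with nonnegative matrices, or is a
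nonnegative vector if $|X_j|=1$.

Such a product also has the form \eqref{eq:tensor} on $T'$ with
nonnegative matrices. Each edge of $T|X_j=T'|X_j$ corresponds to a path
in $T'[X_j]$. Put its matrix on one edge of that path and identity
matrices on the others, and put all-ones matrices on edges in none of
the $T'[X_j]$. Then absorb the vectors for singleton blocks, and a
positive constant, into pendant edges. The product is therefore a
nonnegative multiple of a GM distribution on $T'$.

Any nonnegative matrix is the sum of the $\kappa$ matrices obtained by
keeping one of its rows. Expanding in this way on $f_1,\dots,f_d$
proves (i).

\smallskip

For the other parts, fix $m\ge1$. The function
$z\mapsto\sum_{i=1}^m1/(i-z)$ has a zero $z_s$ in each interval
$(s,s+1)$, $1\le s<m$. Put $t_{s,i}=1/(i-z_s)$, which is never zero.
For a nonempty set $S\subseteq[m-1]$, the function
$\prod_{s\in S}1/(x-z_s)$ is a linear combination of the functions
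$1/(x-z_s)$. Summing over $x=1,\dots,m$ gives
\begin{equation}\label{eq:cancel}
\sum_{i=1}^m\ \prod_{s\in S}t_{s,i}=0.
\end{equation}

Let $J$ be the matrix with all entries $1/\kappa$, and let
$M(t)=J+t(I-J)$. Then $M(t)M(t')=M(tt')$, and $M(t)$ is a positive
nonsingular Markov matrix when $-1/(\kappa-1)<t<1$ and $t\ne0$. We use
the uniform root distribution in all classes. If an edge of $T|X_j$
corresponds to a path of $q$ edges in $T$, give each of them the matrix
$M(2^{-1/q})$. Give $M(1/2)$ to all other edges except the $f_s$.

If each $f_s$ is given the matrix $J$, we obtain a distribution $P^*$
in which the blocks are independent, and $X_j$ follows the
Jukes--Cantor process on $T|X_j$ with $M(1/2)$ on every edge. The same
construction on $T'$ gives the same $P^*$.

For (ii), take $m=d+1$ and a small $\epsilon>0$. Let $P_i$ be the
regular GM distribution with $M(\epsilon t_{s,i})$ on $f_s$. Since
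\eqref{eq:tensor} is linear in each matrix,
$$P_i=P^*+\sum_{\emptyset\ne S\subseteq[d]}
\Big(\prod_{s\in S}t_{s,i}\Big)C_S$$
for tensors $C_S$ independent of $i$. By \eqref{eq:cancel}, the average
of the $P_i$ is $P^*$. Doing the same on $T'$ proves (ii).

For (iii), let $k=\min(d,m-1)$. In class $i$ use $M(\epsilon t_{s,i})$
on $f_s$ for $s\le k$, and $M(1/2)$ for $s>k$. The average of the $m$
classes is a GM distribution with $J$ on $f_1,\dots,f_k$. Expanding as
in (i) on the other $d-k$ edges expresses it as a mixture on $T'$ with
$\kappa^{d-k}\le m'$ classes.

\smallskip

For (iv), take $m=2d+1$. Fix a class $i$ and an edge $f_s$, and write
$\alpha=t_{2s-1,i}$ and $\beta=t_{2s,i}$. We use the matrix
$J+\epsilon G$, where $G$ annihilates the all-ones vector and
cyclically permutes a fixed basis of its orthogonal complement $W$,
with the $\kappa-1$ weights
$$(\alpha,\dots,\alpha,-\alpha)\ \text{ for odd }\kappa,\qquad
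(\alpha,\dots,\alpha,\beta,\alpha\beta)\ \text{ for even }\kappa.$$
Each nonconstant term in the expansion of $P_i$ is again a product of
$t_{r,i}$ with distinct $r$, so the average of the classes is $P^*$.

The eigenvalues of $G$ on $W$ are the $(\kappa-1)$th roots of the
product of the weights. This product is negative when $\kappa-1$ is
even and positive when $\kappa-1$ is odd, so no eigenvalue lies in
$(-\infty,0]$. Hence $G$ has a real logarithm $\Lambda$ on $W$, which
we extend by zero on the all-ones vector. Then
$$J+\epsilon G=\exp\big(\Lambda+(\log\epsilon)(I-J)\big),$$
and the exponent has zero row sums and, for small $\epsilon$, positive
off-diagonal entries. The matrices on the other edges are
$M(t)=\exp((\log t)(I-J))$ with $0<t<1$, which also have the required
form.
\end{proof}

Combining the two directions gives the following.

\begin{cor}
Let $d=d(T,T')$.
\begin{enumerate}
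\item[(i)] The least $m$ for which regular $m$-class mixtures on $T$
and on $T'$ can coincide satisfies $1+d/108\le m\le1+d$.
\item[(ii)] For every regular GM distribution $P$ on $T$, the least
$m'$ for which $P$ is an $m'$-class mixture on $T'$ satisfies
$\kappa^{\lceil d/12\rceil}\le m'\le\kappa^d$.
\end{enumerate}
\end{cor}

\begin{proof}
The upper bounds are in Theorem \ref{thm:converse}. The lower bound in
(i) follows from Theorem \ref{thm:main} and $\log_\kappa m\le m-1$.
That in (ii) follows from Lemmas \ref{lem:single} and \ref{lem:split}
and \eqref{eq:upper}, since parsimony scores are integers.
\end{proof}

In particular, when $d=1$ exactly $\kappa$ classes are needed in (ii).
This is the threshold that appears in \cite{AR06} and \cite{ARS12}.

\begin{rem}
The cancellation above uses negative or nonreal eigenvalues, which do
not occur for exponentials of time-reversible rate matrices. Theorem
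\ref{thm:main} applies to mixtures of time-reversible processes, but we
do not know whether its linear dependence on $m$ is best possible for
them.
\end{rem}

\section{The $(\lambda,\kappa)$-state general Markov model on a wrong
tree}\label{sec:hidden}

A \emph{$(\lambda,\kappa)$-distribution} on $T'$ is the joint
distribution at the leaves of a Markov process on $T'$ with
$\lambda\ge\kappa$ states at each internal vertex and $\kappa$ at each
leaf. As in \cite{AR06}, $V_{T',\lambda,\kappa}$ denotes the closure of
the set of tensors obtained when the root vector and the rows of the
matrices are arbitrary complex vectors summing to $1$.

A mixture must carry its class across the whole tree. The hidden states
of this model can instead be put to different uses at different
vertices, so we should expect a local measure of disagreement to govern
it. Define $w(T,T')$ to be the largest number of disjoint leaf paths in
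$T$ whose counterparts all pass through one internal vertex of $T'$.
Then $w(T,T')=1$ exactly when there are no conflicts, that is, when
$T=T'$.

Containments between varieties on different trees have been studied for
tree tensor networks \cite{BBM15,GH26}. Those varieties allow an
arbitrary tensor at each vertex, and are defined by rank conditions on
edges. Here a single hidden state must make three branches independent
at once.

\begin{thm}\label{thm:hidden}
Every GM distribution on $T$ is a $(\lambda,\kappa)$-distribution on
$T'$ if, and only if, $\lambda\ge\kappa^{w(T,T')}$.
\end{thm}

\begin{proof}
Let $w=w(T,T')$, and take $w$ disjoint leaf paths in $T$ whose
counterparts pass through $v$. Let $P_0$ be the GM distribution with
uniform root distribution, identity matrices on these paths, and $J$ on
all other edges. The two ends of each path have the same state, and
these $w$ states are independent and uniform.

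Suppose $P_0$ is a $(\lambda,\kappa)$-distribution on $T'$. Given the
state at $v$, the states at the two ends of a path are independent and
equal, hence constant. The state at $v$ thus determines a variable
taking $\kappa^w$ values, and $\lambda\ge\kappa^w$.

\smallskip

For the converse we let each internal vertex of $T'$ record the states
at no more than $w$ vertices of $T$. These are chosen by a two-pass
procedure modeled on the parsimony algorithms of Farris \cite{Far70}
and Fitch \cite{Fit71}.

Let $T''$ be the tree whose nodes are the edges and the internal
vertices of $T'$, with adjacency given by incidence. We refer to them
as edge-nodes and vertex-nodes. Call a nonempty subtree of $T''$
\emph{full} if it contains all three neighbors of each of its
vertex-nodes. Root $T$ at a new vertex subdividing an edge. This
changes neither the GM distributions on $T$ nor which leaf paths are
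disjoint.

Working upward, we assign a full subtree $F_x$ to each vertex $x$ of
$T$. For a leaf $x$, let $F_x$ consist of its pendant edge in $T'$. Now
let $x$ have children $y,z$. If $F_y$ and $F_z$ intersect, put
$F_x=F_y\cap F_z$. Otherwise call $x$ \emph{bridging}, and call the
shortest path from $F_y$ to $F_z$ its \emph{bridge}. By fullness, the
ends of the bridge are edge-nodes. Let $F_x$ be the bridge together
with all neighbors of its vertex-nodes.

Working downward, we choose an edge-node $p_x\in F_x$ for each $x$,
beginning with any choice at the root. If $x$ is bridging, let $p_y$
and $p_z$ be the ends of its bridge in $F_y$ and $F_z$. Otherwise let
$p_y=p_z=p_x$. Put $S_x=F_x$ if $x$ is bridging, and $S_x=\{p_x\}$ for
all other $x$. Each $S_x$ is connected, and $p_y\in S_x\cap S_y$
whenever $y$ is a child of $x$.

For an internal vertex $v$ of $T'$, let $B_v=\{x:v\in S_x\}$. This is
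the set of bridging vertices whose bridge contains $v$. We claim
$|B_v|\le w$.

To see this, suppose $x$ has children $y,z$ and $v\notin F_x$. Whether
or not $x$ is bridging, $F_y$ and $F_z$ both meet $F_x$, and they do
not both contain $v$. So one of them lies in the same component of
$T''-v$ as $F_x$. Repeating this, we can descend from $x$ to a leaf
through vertices whose subtrees all lie in that component.

If $x\in B_v$, the subtrees assigned to its two children lie in
different components of $T''-v$. Descending from both gives a leaf path
$\gamma_x$ with highest vertex $x$, whose counterpart passes through
$v$. The only vertex of $\gamma_x$ whose subtree contains $v$ is $x$.
When two paths in a rooted tree meet, the highest vertex of one lies on
the other. The paths $\gamma_x$, $x\in B_v$, are therefore disjoint,
which proves the claim.

Now let $(\xi_x)$ be a $\kappa$-state Markov process on $T$. Put
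$\eta_a=\xi_a$ for each leaf $a$, and $\eta_v=(\xi_x)_{x\in B_v}$ for
each internal vertex $v$ of $T'$. Each $\eta_v$ takes at most
$\kappa^w$ values.

Fix $v$, and divide the vertices $x\notin B_v$ of $T$ into sets
$C_1,C_2,C_3$ according to the component of $T''-v$ containing $S_x$.
No edge of $T$ joins two different $C_j$, so the states on these three
sets are independent given $\eta_v$. A leaf in the $j$th branch of $T'$
at $v$ belongs to $C_j$, and an internal vertex $v'$ in that branch has
$B_{v'}\subseteq B_v\cup C_j$. Hence the variables $\eta$ on the three
branches are independent given $\eta_v$. As this holds for every $v$,
they form a Markov process on $T'$, with the required distribution at
the leaves. Unused states may be added to bring the number up to
$\lambda$.
\end{proof}

\begin{rem}
The set of $(\lambda,\kappa)$-distributions is compact. So when
$\lambda<\kappa^w$ it misses a neighborhood of $P_0$, which includes
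Jukes--Cantor distributions with positive finite edge lengths.

The theorem also shows that no analogue of Theorem \ref{thm:main}
bounds TBR distance once $\lambda\ge\kappa^2$. In any tree with $q\ge3$
leaves, replace each leaf by a clade $((a,b),(a',b'))$ to form $T$, and
by $((a,a'),(b,b'))$ to form $T'$. Of any family of disjoint leaf paths
in $T$, at most two have an end in a given clade, and at most one has a
counterpart through a given internal vertex of the original tree. Thus
$w=2$. But there are $q$ disjoint conflicts, and each must contain one
of the edges $f_s$ cut by an agreement forest, so $d(T,T')\ge q=n/4$.
\end{rem}

Theorem \ref{thm:rank} does give a bound on $w$ that holds at all
regular parameters.

\begin{cor}
If a regular $m$-class mixture on $T$ lies in $V_{T',\lambda,\kappa}$,
then $w(T,T')\le12(m-1)+\frac32\log_\kappa\lambda$.
\end{cor}

\begin{proof}
Take $w$ disjoint leaf paths whose counterparts pass through $v$. One
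of the three edges at $v$ is used by at least $2w/3$ of the
counterparts, so the split it defines has $\ell_T\ge2w/3$. The
flattening for this split has rank at most $\lambda$ on
$V_{T',\lambda,\kappa}$, and Theorem \ref{thm:rank} applies.
\end{proof}

Finally, we ask how much of Theorem \ref{thm:hidden} can be seen by
phylogenetic invariants. Let $\lambda^*(T,T')$ be the least $\lambda$
with $V_{T,\kappa,\kappa}\subseteq V_{T',\lambda,\kappa}$.

Write $\langle a,b,c\rangle=\sum_{i,j,k}\be_{ij}\otimes\be_{jk}\otimes
\be_{ki}$ for the tensor of $a\times b$ by $b\times c$ matrix
multiplication. The exponent $\omega$ of matrix multiplication over
$\C$ satisfies $2\le\omega<2.38$. We use two standard facts
\cite[Chapter 15]{BCS97}: the rank of $\langle N,N,N\rangle$ is
$N^{\omega+o(1)}$, and, by a theorem of Bini, the border rank of
$\langle a,b,c\rangle$ is at least $(abc)^{\omega/3}$. Viewing this
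tensor as a triangle of perfectly correlated pairs is familiar in the
study of tensor networks; see \cite{CLVW20}.

\begin{thm}
For all $T,T'$, with $w=w(T,T')$,
$$\kappa^{\omega w/3}\le\lambda^*(T,T')\le\kappa^w.$$
For each $\kappa$ there is a sequence of pairs of trees with
$w\to\infty$ and $\lambda^*(T,T')=\kappa^{(\omega/3+o(1))w}$.
\end{thm}

\begin{proof}
The GM distributions are Zariski dense in $V_{T,\kappa,\kappa}$, so the
upper bound follows from Theorem \ref{thm:hidden}.

For the lower bound, take $v$ and $P_0$ as in the proof of that
theorem. Grouping the leaves by the three branches at $v$ turns any
point of $V_{T',\lambda,\kappa}$ into a three-way tensor of border rank
at most $\lambda$. Summing over the leaves not on the $w$ paths does
not increase border rank. It turns $P_0$ into a nonzero multiple of
$\langle\kappa^p,\kappa^q,\kappa^r\rangle$, where $p,q,r$ count the
paths joining the three pairs of branches. Since $p+q+r=w$, we get
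$\lambda\ge\kappa^{\omega w/3}$.

For the last statement, take six disjoint sets $X_j^\pm$ of $k$ leaves
each, with $j$ read modulo $3$. Let $T'$ have a vertex $v$ whose
branches have leaf sets $X_j^-\cup X_j^+$. Let $T$ have a vertex $o$
whose branches have leaf sets $X_j^+\cup X_{j+1}^-$, the leaves of each
branch forming $k$ cherries which pair $X_j^+$ with $X_{j+1}^-$. These
cherries show $w=3k$.

Given the state at $o$, a GM distribution on $T$ is a product of three
$\kappa^k\times\kappa^k$ matrices, one for each branch. Viewed as a
three-way tensor at $v$, this product is the image of
$\langle\kappa^k,\kappa^k,\kappa^k\rangle$ under linear maps on the
three factors. So every GM distribution on $T$ has three-way rank at
most
$$\lambda=\kappa\cdot\rank\langle\kappa^k,\kappa^k,\kappa^k\rangle
=\kappa^{(\omega+o(1))k}.$$
Note that $\lambda\ge\kappa^{2k}$.

By perturbing and rescaling the factors, such a distribution is a limit
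of tensors $\sum_{y=1}^\lambda\pi_y\,g^1_y\otimes g^2_y\otimes g^3_y$
in which $\pi$ and all the $g^j_y$ sum to $1$. Each of these arises
from complex parameters on $T'$, rooted at $v$ with root vector $\pi$.
At every other internal vertex, identify some of the $\lambda$ states
with the patterns on the leaves below it. Give the three edges at $v$
the rows $g_y^j$, padded with zeros. Let each lower edge send a pattern
to its restriction, with arbitrary rows for unused states. Thus
$V_{T,\kappa,\kappa}\subseteq V_{T',\lambda,\kappa}$.
\end{proof}

For these pairs of trees, with $k$ large, there is therefore an
exponentially wide range of $\lambda$ in which the
$(\lambda,\kappa)$-state model on $T'$ fails to contain the general
Markov model on $T$, although no phylogenetic invariant can show it.

\begin{thebibliography}{WKLS22}

\bibitem[Alo02]{Alo02}
N.~Alon.
\newblock Covering a hypergraph of subgraphs.
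\newblock {\em Discrete Math.}, 257:249--254, 2002.

\bibitem[AR06]{AR06}
E.~S. Allman and J.~A. Rhodes.
\newblock The identifiability of tree topology for phylogenetic models,
including covarion and mixture models.
\newblock {\em J. Comput. Biol.}, 13(5):1101--1113, 2006.
\newblock {\tt arXiv:q-bio/0511009}.

\bibitem[ARS12]{ARS12}
E.~S. Allman, J.~A. Rhodes, and S.~Sullivant.
\newblock When do phylogenetic mixture models mimic other phylogenetic
models?
\newblock {\em Syst. Biol.}, 61(6):1049--1059, 2012.
\newblock {\tt arXiv:1202.2396}.

\bibitem[AS01]{AS01}
B.~L. Allen and M.~Steel.
\newblock Subtree transfer operations and their induced metrics on
evolutionary trees.
\newblock {\em Ann. Comb.}, 5:1--15, 2001.

\bibitem[BBM15]{BBM15}
W.~Buczy\'nska, J.~Buczy\'nski, and M.~Micha{\l}ek.
\newblock The Hackbusch conjecture on tensor formats.
\newblock {\em J. Math. Pures Appl.}, 104:749--761, 2015.

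\bibitem[BCS97]{BCS97}
P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi.
\newblock {\em Algebraic Complexity Theory}.
\newblock Springer, Berlin, 1997.

\bibitem[Ber05]{Ber05}
E.~Berger.
\newblock KKM---a topological approach for trees.
\newblock {\em Combinatorica}, 25(1):1--18, 2005.

\bibitem[CFS11]{CFS11}
M.~Casanellas and J.~Fern\'andez-S\'anchez.
\newblock Relevant phylogenetic invariants of evolutionary models.
\newblock {\em J. Math. Pures Appl.}, 96(3):207--229, 2011.

\bibitem[CLVW20]{CLVW20}
M.~Christandl, A.~Lucia, P.~Vrana, and A.~H. Werner.
\newblock Tensor network representations from the geometry of entangled
states.
\newblock {\em SciPost Phys.}, 9:042, 2020.

\bibitem[DIJ$^+$22]{Deen}
E.~Deen, L.~van Iersel, R.~Janssen, M.~Jones, Y.~Murakami, and N.~Zeh.
\newblock A near-linear kernel for two-parsimony distance, 2022.
\newblock {\tt arXiv:2211.00378}.

\bibitem[Far70]{Far70}
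J.~S. Farris.
\newblock Methods for computing Wagner trees.
\newblock {\em Syst. Zool.}, 19:83--92, 1970.

\bibitem[Fit71]{Fit71}
W.~M. Fitch.
\newblock Toward defining the course of evolution: minimum change for a
specific tree topology.
\newblock {\em Syst. Zool.}, 20:406--416, 1971.

\bibitem[FK16]{FK16}
M.~Fischer and S.~Kelk.
\newblock On the maximum parsimony distance between phylogenetic trees.
\newblock {\em Ann. Comb.}, 20:87--113, 2016.

\bibitem[GH26]{GH26}
S.~Garz\'on Mora and C.~Haase.
\newblock Containments of tensor network varieties, 2026.
\newblock {\tt arXiv:2601.19805}.

\bibitem[GKST17]{GKST17}
R.~Gurjar, A.~Korwar, N.~Saxena, and T.~Thierauf.
\newblock Deterministic identity testing for sum of read-once oblivious
arithmetic branching programs.
\newblock {\em Comput. Complexity}, 26:835--880, 2017.

\bibitem[JKS21]{JKS21}
M.~Jones, S.~Kelk, and L.~Stougie.
\newblock Maximum parsimony distance on phylogenetic trees: a linear
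kernel and constant factor approximation algorithm.
\newblock {\em J. Comput. System Sci.}, 117:165--181, 2021.

\bibitem[KS25]{KS25}
B.~Kagy and S.~Sullivant.
\newblock Identifiability of large phylogenetic mixtures for many
phylogenetic model structures, 2025.
\newblock {\tt arXiv:2508.05832}.

\bibitem[MMS08]{MMS08}
F.~A. Matsen, E.~Mossel, and M.~Steel.
\newblock Mixed-up trees: the structure of phylogenetic mixtures.
\newblock {\em Bull. Math. Biol.}, 70:1115--1139, 2008.
\newblock {\tt arXiv:0705.4328}.

\bibitem[MS07]{MS07}
F.~A. Matsen and M.~Steel.
\newblock Phylogenetic mixtures on a single tree can mimic a tree of
another topology.
\newblock {\em Syst. Biol.}, 56(5):767--775, 2007.

\bibitem[RS12]{RS12}
J.~A. Rhodes and S.~Sullivant.
\newblock Identifiability of large phylogenetic mixture models.
\newblock {\em Bull. Math. Biol.}, 74(1):212--231, 2012.

\bibitem[SFB21]{SFB}
J.~Snyman, C.~Fox, and D.~Bryant.
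\newblock Parsimony and the rank of a flattening matrix, 2021.
\newblock {\tt arXiv:2111.14961}.

\bibitem[SSH94]{SSH94}
M.~A. Steel, L.~A. Sz\'ekely, and M.~D. Hendy.
\newblock Reconstructing trees when sequence sites evolve at variable
rates.
\newblock {\em J. Comput. Biol.}, 1(2):153--163, 1994.

\bibitem[\v SV07]{SV07}
D.~\v Stefankovi\v c and E.~Vigoda.
\newblock Phylogeny of mixture models: robustness of maximum likelihood
and non-identifiable distributions.
\newblock {\em J. Comput. Biol.}, 14(2):156--189, 2007.

\bibitem[WKLS22]{WKLS22}
R.~van Wersch, S.~Kelk, S.~Linz, and G.~Stamoulis.
\newblock Reflections on kernelizing and computing unrooted agreement
forests.
\newblock {\em Ann. Oper. Res.}, 309:425--451, 2022.

\end{thebibliography}

\end{document}
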